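# Graph Learning via Minipatch Ensembles without Assumptions on Unsampled Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minipatch ensembles learn a Gaussian graphical model on $M$ nodes by letting $K$ random subsets of $m$ nodes vote on its edges. The consistency theorem of Yao, Wang and Allen for their MPGraph estimator assumes that unsampled nodes have a vanishing effect. This forces non-adjacent nodes to be nearly uncorrelated, and so excludes even a chain with fixed weights. We remove the assumption. With a new base estimator, and the same sampling and majority vote, MPGraph recovers every graph with bounded covariance spectrum, degree at most $d$ and edge strength at least $\theta$. It needs only the minimax number $O(\theta^{-2}\log M)$ of observations, for any $m\ge d+2$. We also determine how small a minipatch can be. Among all ensembles that add up votes, the critical size is $\min\{d+1,\,2\log(1/\theta)/\log(1/\rho)\}+O(1)$, where $\rho=(\sqrt\chi-1)/(\sqrt\chi+1)$ and $\chi$ bounds the condition number. For fixed $d$ and small $\theta$ it is exactly $d+1$, and $K\asymp(M/m)^{d+1}\log M$ minipatches are necessary and sufficient. Below these thresholds the worst-case recovery probability tends to zero, for every base estimator and sample size.

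**Index Terms:** Gaussian graphical models, graph selection, minipatch ensembles, latent variables, lower bounds.

## I. Introduction

Gaussian graphical models describe which variables remain dependent after conditioning on all the others. When the nodes are too numerous to process together, it is attractive to fit many small random subproblems and combine their answers. Yao, Wang and Allen [1] developed this idea into the Minipatch Graph (MPGraph) estimator. The obstacle is that a subproblem conditions only on the nodes it contains, so its graph need not be a subgraph of the true one. We ask when voting can overcome this bias, and at what cost.

Formally, the rows of $\mathbf X\in\mathbb R^{N\times M}$ are drawn from $\mathcal N(0,\Sigma)$. The target is $E^*=\{i<j:\Theta_{ij}\ne0\}$, where $\Theta=\Sigma^{-1}$. A minipatch has $n$ rows and $m$ columns. Theorem 1 of [1] assumes bounded eigenvalues and edge strengths above $c_1\sqrt{s\log m/n}$, where $s$ is the largest number of edges in a minipatch. Its Assumption 5 further requires

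$$
\zeta_m:=\max_{|F|=m}\ \max_{i\ne j\in F}\big|\Sigma_{ij}-[(\Theta_F)^{-1}]_{ij}\big|=O\Big(\sqrt{\log m/n}\Big),
$$

where $\Theta_F$ is a principal submatrix.

This requirement is severe. Suppose the degrees are at most $d$ and $m\le M-2d$. Any pair $i,j$ then lies in a set $F$ containing no other neighbor of either node, and for this set

$$
[(\Theta_F)^{-1}]_{ij}=-\frac{\Theta_{ij}}{\Theta_{ii}\Theta_{jj}-\Theta_{ij}^2}.\tag{1}
$$

Hence $|\Sigma_{ij}|\le\zeta_m$ for every non-edge. In the chain graph simulated in [1], nodes at distance two have covariance bounded away from zero, so $\zeta_m$ does not vanish.

### A. Related Works

To our knowledge, [1] gives the strongest guarantee so far for graph selection by minipatch voting. It rests on the thresholded graphical Lasso [2]. Like graph quilting [3], that method needs the distortion caused by hidden nodes to be small. Castelo and Roverato [4] average independence tests over random conditioning sets, under faithfulness. In regression, Tian and Feng [5] prove sure screening for random subspace ensembles. Their number of subspaces has an exponent given by an assumed detection complexity.

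For estimators that see all nodes, the rate $\theta^{-2}\log M$ is familiar from best subset regression [6] and from the lower bound of [7]. Without eigenvalue bounds, [8], [9] obtain $O(d\kappa^{-2}\log M)$, where $\kappa$ is the smallest partial correlation on an edge. These works do not address what votes from small subsets can achieve.

Our constructions use several known ideas:

- We reweight by inclusion probabilities, as in [10].
- Our neighborhood score resembles the median probability model [11], and its analysis uses the greedy-step inequality of [12].
- Our walk score combines covariance thresholding [13] with polynomial approximation of a matrix inverse [14], [15]. Reweighted walks were used for spectrum estimation in [16].
- Our lower bound uses the threshold degree of parity [17] and the density Hales–Jewett theorem [18], [19]. It hides a sign on a cycle, as [20] does for determinantal processes.

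**Contributions:** We prove that MPGraph, with only its base estimator replaced, is consistent with no condition on $\zeta_m$ and at the minimax sample size. We show that minipatches exponentially smaller than a neighborhood can suffice. We then prove lower bounds that hold for every base estimator. They identify the critical minipatch size up to an additive constant. For fixed degree and small $\theta$, they identify this size exactly, together with the order of the number of minipatches.

## II. Minipatch Graph Learning with Local Scores

### A. Review: Minipatch Ensembles

For $k=1,\dots,K$, draw $I_k\subseteq[N]$ of size $n$ and $F_k\subseteq[M]$ of size $m$, uniformly and independently. MPGraph fits a graph to $\mathbf X_{I_k,F_k}$. Let $D^{(k)}_{ij}$ indicate that $i,j\in F_k$, and let $S^{(k)}_{ij}$ indicate that the fitted graph contains the edge $(i,j)$. The edge is selected when

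$$
\sum_kS_{ij}^{(k)}\ge\pi_{\rm thr}\max\Big\{1,\sum_kD_{ij}^{(k)}\Big\}.\tag{2}
$$

More generally, in an *additive ensemble* each minipatch assigns a real vote $V^{(k)}_{ij}$ to every pair, sampled or not. The pair is selected when $\sum_kV^{(k)}_{ij}\ge t_{ij}$. The vote may depend on the data only through $\mathbf X_{I_k,F_k}$, and $t_{ij}$ may not depend on the data. Both may depend on all the index sets and on auxiliary randomness. MPGraph is additive, whatever its base estimator.

A minipatch contains $\ell$ given nodes with probability $p_\ell=\binom m\ell/\binom M\ell$. This is zero if $m<\ell$. Otherwise it lies between $e^{-\ell}(m/M)^\ell$ and $(m/M)^\ell$.

### B. Voting Algorithm

We design votes whose expectation over the choice of nodes has the correct sign. An individual minipatch need not estimate its subgraph correctly.

A *local score* assigns to an $n\times M$ matrix and a pair $i<j$ a sum

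$$
T_{ij}=\sum_{A\in\mathcal A_{ij}}g_{ij,A}.
$$

Here $\mathcal A_{ij}$ is a fixed family of node sets, and $g_{ij,A}$ depends only on the columns in $A$. The score has *orders* $(\ell,\bar\ell)$ if always $|A|\le\ell$ and $|A\cup\{i,j\}|\le\bar\ell$.

Put $y_{ij}=1$ on edges and $y_{ij}=-1$ on non-edges. Given constants $0<\mu\le L$, call the matrix *good* if

$$
y_{ij}T_{ij}\ge\mu\quad\text{and}\quad\sum_A|g_{ij,A}|\le L\qquad\text{for all }i<j.\tag{3}
$$

> **Algorithm 1: Voting with a local score**
>
> 1) On minipatch $k$, using the rows $I_k$, compute
> $$U_{ij}=\sum_{A\subseteq F_k}\frac{g_{ij,A}}{p_{|A|}},\qquad \bar U_{ij}=\sum_{A:\,A\cup\{i,j\}\subseteq F_k}\frac{g_{ij,A}}{p_{|A\cup\{i,j\}|}}.$$
>
> 2) Vote in one of three modes, with fresh randomness for each $k$.
> - *Weighted:* set $V^{(k)}_{ij}=U_{ij}$.
> - *Ternary:* set $V^{(k)}_{ij}=\operatorname{sign}U_{ij}$ with probability $\min\{1,p_\ell|U_{ij}|/L\}$, and $V^{(k)}_{ij}=0$ otherwise.
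> - *Graph:* for $i,j\in F_k$, include the edge with probability $\frac12(1+p_{\bar\ell}\bar U_{ij}/L)$, clipped to $[0,1]$.
>
> 3) In the first two modes, output $\hat E=\{i<j:\sum_kV_{ij}^{(k)}\ge0\}$. In graph mode, use (2) with $\pi_{\rm thr}=1/2$.

Graph mode is exactly Algorithm 1 of [1] with a different base estimator. The main task is to find scores of low order for which $\mu$ and $L$ do not depend on $M$.

The scores use eigenvalue bounds $0<a<b$, a degree bound $d$ and an edge strength $\theta$. Write

$$
\chi=\frac ba,\qquad \rho=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad \Delta=\frac12\Big(\frac1a-\frac1b\Big),\qquad r=\Big\lceil\frac{\log(4\Delta/\theta)}{\log(1/\rho)}\Big\rceil.
$$

Dividing the data by $\sqrt b$ preserves $\chi$, $a\theta$ and $r$. We therefore define and analyze the scores with $b=1$. Let $x_v$ be column $v$, let $\langle x,x'\rangle=x^\top x'/n$ with norm $\|\cdot\|$, and let $\hat\Sigma_{uv}=\langle x_u,x_v\rangle$.

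> **Algorithm 2: Neighborhood score for the pair $i<j$**
>
> Set $\lambda=a^3\theta^2/8$, $B=\lfloor8/(a\lambda)\rfloor$ and $\eta=(2/\lambda)\log(6B^d)$.
>
> 1) For $S\subseteq[M]\setminus\{i\}$ with $|S|\le d$, let $z_S$ be the least squares residual of $x_i$ on the columns in $S$. Put $Q(S)=\|z_S\|^2+\lambda|S|$.
>
> 2) Call $S$ *admissible* if it can be built from $\emptyset$ by steps $S'\to S'\cup\{v\}$ with $\langle x_v,z_{S'}\rangle^2\ge a\lambda/2$.
>
> 3) For admissible $S$, set $g_{ij,S\cup\{i\}}=\pm e^{-\eta Q(S)}$, with the plus sign exactly when $j\in S$. For other $S$, set it to zero.

The next score uses Chebyshev's approximation theorem (see [14]). For each $t\ge0$, some polynomial $q$ of degree at most $t$ satisfies

$$
\max_{a\le x\le b}|q(x)-1/x|\le\Delta\rho^t.\tag{4}
$$

> **Algorithm 3: Walk score for the pair $i<j$**
>
> Take $q(x)=\sum_{t=0}^rq_tx^t$ from (4) with degree bound $r$. Take the thresholds $\tau_1\ge\dots\ge\tau_r>0$ constructed in Lemma 3.
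>
> 1) Obtain $H_t$ from $\hat\Sigma$ by zeroing the entries of magnitude below $\tau_t$.
>
> 2) Set $W_{ij}=\sum_{t=1}^rq_t(H_t\cdots H_1)_{ji}$ and $T_{ij}=W_{ij}^2-\theta^2/4$.
>
> 3) Expand $W_{ij}^2$ over pairs of walks from $i$ to $j$. Assign each term to the set of nodes visited, and assign the constant to $\{i,j\}$.

Two such walks visit at most $2+2(r-1)=2r$ nodes.

Finally, the *marginal score* has a single term, assigned to $\{i,j\}$. It equals $1$ if $|\hat\Sigma_{ij}|\ge a^2\theta/2$ and $-1$ otherwise.

### C. Theoretical Analysis

Let $\mathcal P_M$ be the class of models satisfying the following assumptions.

**Assumption 1.** The rows of $\mathbf X$ are i.i.d. $\mathcal N(0,\Sigma)$.

**Assumption 2.** The eigenvalues of $\Sigma$ lie in $[a,b]$.

**Assumption 3.** Every edge has $|\Theta_{ij}|\ge\theta$, and every degree is at most $d$.

Under Assumption 2, the off-diagonal entries of $\Theta$ have magnitude at most $\Delta$, and its rows have Euclidean norm at most $1/a$. We therefore take $\theta\le\Delta$ and $1\le d\le(a\theta)^{-2}$ throughout. The choice $d=\lfloor(a\theta)^{-2}\rfloor$ imposes no restriction on the degree. Put $J=1$ if $n=N$, and $J=K$ otherwise.

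**Theorem 1.** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. Choose a row of the following table, where $C$ is an absolute constant.*

| Score | $\ell$ | $\bar\ell$ | $C_1$ | Further condition |
|---|---|---|---|---|
| Neighborhood | $d+1$ | $d+2$ | $C\chi^2/(a\theta)^2$ | none |
| Walk | $2r$ | $2r$ | depends only on $a,b,\theta,d$ | none |
| Marginal | $2$ | $2$ | $C\chi^2/(a\theta)^2$ | $\zeta_m\le a^2\theta/4$ and $m\le M-2d$ |

*Suppose $n\ge C_1\log(MJ/\delta)$. There is $C_2=C_2(a,b,\theta,d)$ such that $\mathbb P(\hat E=E^*)\ge1-\delta$ in each of the following cases:*

*(i) graph mode, with $m\ge\bar\ell$ and $Kp_{\bar\ell}^2/p_2\ge C_2\log(M/\delta)$;*

*(ii) ternary mode, with $m\ge\ell$ and $Kp_\ell\ge C_2\log(M/\delta)$;*

*(iii) weighted mode with the neighborhood score, with $n=N$, $m\ge d+1$ and $Kp_{d+1}\ge32\log(M/\delta)$.*

*If the rows of $\Sigma$ have $\ell_1$ norm at most a known $\Lambda$, the walk score can be tuned so that $C_1$ and $C_2$ are polynomial in $1/\theta$ for fixed $a,b,\Lambda$, uniformly in $d$.*

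Suppose $m/M$ is fixed, as [1] recommends, and $n=N$. Case (i) then gives exact recovery from $O(\theta^{-2}\log M)$ observations and $O(\log M)$ minipatches, with no condition on $\zeta_m$. The theorem of [1] needs that condition and $n\gtrsim s\theta^{-2}\log m$. For a chain in this regime, $s$ grows linearly with $M$.

The last row covers the setting of [1], whose assumptions give $\zeta_m\le a^2\theta/4$ once $c_1\sqrt s$ is large. In that setting $O((M/m)^2\log M)$ minipatches suffice. Our second theorem shows that a larger exponent is unavoidable in general.

**Theorem 2.** *For each $\ell\ge2$ there is $\theta_\ell=\theta_\ell(a,b)>0$, given for even $\ell$ by*

$$
\theta_\ell=\frac{(1-\rho^2)\,\rho^{\ell/2}}{2\sqrt{ab}},
$$

*such that the following statements hold.*

*(i) Fix $a,b,\theta,d$ and $2\le\ell\le d+1$ with $\theta\le\theta_\ell$. Take any sequence of additive ensembles with $M\to\infty$, $m\le M/2$ and $Kp_\ell=o(\log M)$. Then, for arbitrary $n$ and $N$,*

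$$
\inf_{\mathcal P_M}\mathbb P(\hat E=E^*)\to0.
$$

*In particular, this holds for every $K$ if $m<\ell$.*

*(ii) Every estimator, additive or not, satisfies, for $M\ge3$,*

$$
\inf_{\mathcal P_M}\mathbb P(\hat E=E^*)\le\frac{Nab\theta^2+\log2}{\log\binom M2}.
$$

Part (ii) is the usual Fano bound [7], adapted to our class. It uses single-edge models, which have $\zeta_m=0$. Thus the consistency as $K\to\infty$ at fixed $N$ asserted in [1] cannot hold. The proof there treats votes that share observations as independent. We condition on the data and use no result of [1].

Let $m^*$ be the least fixed $m$ for which some sequence of additive ensembles has $\inf_{\mathcal P_M}\mathbb P(\hat E=E^*)\to1$ as $M\to\infty$.

**Corollary 1.** *With an error bounded in terms of $\chi$ alone,*

$$
m^*=\min\Big\{d+1,\ \frac{2\log(\Delta/\theta)}{\log(1/\rho)}\Big\}+O(1).
$$

*If $\theta\le\theta_{d+1}$, then $m^*=d+1$. In that case, for $d+1\le m\le M/2$, the orders*

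$$
N\asymp\theta^{-2}\log M,\qquad K\asymp(M/m)^{d+1}\log M
$$

*are both necessary, and one ensemble attains them simultaneously.*

Degrees in $\mathcal P_M$ can be of order $\theta^{-2}$. The critical minipatch size is then logarithmic in the degree.

### D. Practical Considerations

On the events used in the proofs, each node has a bounded number of admissible sets and of nonzero walks. A minipatch therefore costs $O(nm^2)$ operations for fixed $a,b,\theta,d$. For the neighborhood score, $U_{ij}$ is the same for all unsampled $j$, so one stored vote can serve them all.

The constants in cases (i) and (ii) can be very large. For the neighborhood score we obtain $C_2=32e^{4\eta}$. The thresholds of the walk score decrease very rapidly unless a bound $\Lambda$ is available. Case (iii) has an absolute constant and is the natural version to implement. We make no claims about empirical performance.

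## III. Discussion

Minipatch voting needs no assumption on unsampled nodes and loses nothing in the order of the sample size. Its cost lies in the size and number of minipatches, which Corollary 1 quantifies. The lower bound concerns uniform sampling and additive aggregation. It does not cover adaptive sampling, or procedures that assemble a covariance matrix and then solve a global problem.

Two questions remain open. Our exponent of $M/m$ in graph mode is $2\bar\ell-2$, about twice the lower bound, and we do not know whether this loss is necessary. We also do not know whether logarithmic minipatch size is compatible with the minimax dependence of $N$ on $\theta$.

---

# Supplementary Materials

## A. Theoretical Analysis: Consistency

We first show that voting succeeds on good matrices. We then show that each score makes a Gaussian sample good with high probability. Throughout this section $b=1$.

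**Lemma 1.** *Condition on $\mathbf X$ and $I_1,\dots,I_K$, and suppose every $\mathbf X_{I_k,[M]}$ is good. Put $\nu=\mu/L$. A given pair is misclassified with probability at most*

- *$\exp(-K\nu^2p_\ell/4)$ in ternary mode, if $m\ge\ell$;*
- *$\exp(-K\nu^2p_{\bar\ell}^2/(4p_2))$ in graph mode, if $m\ge\bar\ell$;*
- *$\exp(-Kp_\ell/16)$ in weighted mode, if $m\ge\ell$, $n=N$ and $y_{ij}T_{ij}\ge\frac12\sum_A|g_{ij,A}|$.*

**Proof of Lemma 1:** Let $Z_1,\dots,Z_K\in[-1,1]$ be independent, with $\mathbb EZ_k\ge\alpha$ and $\mathbb EZ_k^2\le\beta$, where $0<\alpha\le\beta$. Use $e^{-x}\le1-x+x^2$ for $|x|\le1$, and take $t=\alpha/(2\beta)$. Then

$$
\mathbb P\Big(\sum_kZ_k\le0\Big)\le\prod_k\mathbb Ee^{-tZ_k}\le e^{-K\alpha^2/(4\beta)}.\tag{5}
$$

Under our conditioning, different minipatches vote independently. The inverse probability weights give

$$
\mathbb EU_{ij}=\mathbb E\bar U_{ij}=T_{ij},\qquad \mathbb E|U_{ij}|\le L.
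$$

Since $p_t$ is nonincreasing in $t$, we have $|U_{ij}|\le L/p_\ell$ and $|\bar U_{ij}|\le L/p_{\bar\ell}$ in the respective modes. Hence no clipping occurs.

In ternary mode take $Z_k=y_{ij}V^{(k)}_{ij}$. Then (5) applies with $\alpha=\nu p_\ell$ and $\beta=p_\ell$.

In graph mode take $Z_k=y_{ij}(2S^{(k)}_{ij}-D^{(k)}_{ij})$. Its mean given $F_k$ is $y_{ij}p_{\bar\ell}\bar U_{ij}/L$, and $Z_k^2=D^{(k)}_{ij}$. So we may take $\alpha=\nu p_{\bar\ell}$ and $\beta=p_2$.

In weighted mode, $L_{ij}=\sum_A|g_{ij,A}|$ is the same for every $k$. Take $Z_k=y_{ij}p_\ell V^{(k)}_{ij}/L_{ij}$. Then $|Z_k|\le1$ and $\mathbb EZ_k^2\le\mathbb E|Z_k|\le p_\ell$. So we may take $\alpha=p_\ell/2$ and $\beta=p_\ell$.

In each mode, $\sum_kZ_k>0$ implies a correct decision. ∎

**Lemma 2.** *Let $\delta'\in(0,1)$ and $n\ge Ca^{-4}\theta^{-2}\log(M/\delta')$. With probability at least $1-\delta'$, a sample of size $n$ is good for the neighborhood score with $\mu=\frac23e^{-2\eta}$ and $L=\frac43$. On the same event, $y_{ij}T_{ij}\ge\frac12\sum_A|g_{ij,A}|$ for all pairs.*

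**Proof of Lemma 2:** Let $S^*$ be the neighborhood of node $i$, and write

$$
x_i=\sum_{j\in S^*}\beta_jx_j+\xi,\qquad\beta_j=-\Theta_{ij}/\Theta_{ii}.
$$

Since $1\le\Theta_{ii}\le1/a$, we have $|\beta_j|\ge a\theta$. The entries of $\xi$ are i.i.d. centered Gaussians of variance at most one, independent of the columns other than $i$. Let $P_S$ be the projection onto the span of the columns in $S$. Note that $B=\lfloor64/(a^4\theta^2)\rfloor\ge2d$.

*Step 1: two events.* We require the following.

(E1) Every principal submatrix of $\hat\Sigma$ of size at most $B+1$ has its spectrum in $[a/2,2]$.

(E2) For all $i$ and all $S\ne S^*$ with $i\notin S$ and $|S|\le d$,

$$
\max\big\{\|(P_{S\cup S^*}-P_S)\xi\|^2,\ \|(P_{S\cup S^*}-P_{S^*})\xi\|^2\big\}\le\tfrac\lambda4|S\triangle S^*|.
$$

The singular values of an $n\times w$ standard Gaussian matrix lie within $\sqrt w+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [21]. Take $t=\sqrt n/8$. If $n\ge64(B+1)$, a union bound shows that (E1) fails with probability at most $2M^{B+1}e^{-n/128}$.

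For (E2), put $w=|S\triangle S^*|$ and condition on the columns other than $i$. Both projections have rank at most $w$. So $n$ times either squared norm is stochastically dominated by a chi-squared variable with $w$ degrees of freedom. This variable exceeds $n\lambda w/4$ with probability at most $2^{w/2}e^{-n\lambda w/16}$. For each $i$, at most $M^w$ sets have a given $w$. Thus (E2) fails with probability at most

$$
2M\sum_{w\ge1}\big(\sqrt2Me^{-n\lambda/16}\big)^w.
$$

For a large absolute $C$, the two failure probabilities sum to at most $\delta'$. Assume from now on that both events hold.

*Step 2: $S^*$ minimizes $Q$ with a margin.* Let $S\ne S^*$, $u=|S^*\setminus S|$ and $v=|S\setminus S^*|$. By Pythagoras,

$$
\|z_S\|^2-\|z_{S^*}\|^2=\big\|f+(P_{S\cup S^*}-P_S)\xi\big\|^2-\|(P_{S\cup S^*}-P_{S^*})\xi\|^2,
$$

where $f=(I-P_S)\sum_j\beta_jx_j$. The vector $f$ is a combination of the columns in $S\cup S^*$, with coefficients $\beta_j$ on $S^*\setminus S$. Hence (E1) gives $\|f\|^2\ge(a/2)(a\theta)^2u=4\lambda u$.

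Now use $\|f+f'\|^2\ge\frac12\|f\|^2-\|f'\|^2$ and (E2) to obtain

$$
Q(S)-Q(S^*)\ge2\lambda u-\tfrac\lambda2(u+v)+\lambda(v-u)=\tfrac\lambda2(u+v).\tag{6}
$$

*Step 3: $S^*$ is admissible.* Let $S'\subsetneq S^*$ and $u=|S^*\setminus S'|$. Write $f=z_{S'}-z_{S^*}=\sum_{j\in S^*}c_jx_j$. By (6),

$$
\|f\|^2=\|z_{S'}\|^2-\|z_{S^*}\|^2\ge\lambda u.
$$

By (E1), $\sum_jc_j^2\le2\|f\|^2/a$. Orthogonality gives

$$
\|f\|^2=\langle f,z_{S'}\rangle=\sum_{j\in S^*\setminus S'}c_j\langle x_j,z_{S'}\rangle.
$$

By Cauchy–Schwarz,

$$
\sum_{j\in S^*\setminus S'}\langle x_j,z_{S'}\rangle^2\ge\tfrac a2\|f\|^2\ge\tfrac{a\lambda}2u.
$$

So some $j\in S^*\setminus S'$ can be added to $S'$. Repeating this from $\emptyset$ builds $S^*$.

*Step 4: few sets are admissible.* For any $S'$ and any set $A$ of $B+1$ nodes, (E1) gives

$$
\sum_{j\in A}\langle x_j,z_{S'}\rangle^2\le2\|z_{S'}\|^2\le2\|x_i\|^2\le4<(B+1)\tfrac{a\lambda}2.
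$$

So at most $B$ nodes can be added to any $S'$. There are therefore at most $\sum_{t=0}^dB^t\le2B^d$ admissible sets.

*Step 5: conclusion.* Put $\omega=e^{-\eta Q(S^*)}$. By (6), every other admissible set has weight at most $\omega e^{-\eta\lambda/2}=\omega/(6B^d)$. Together these sets have weight at most $\omega/3$. The term for $S^*$ equals $y_{ij}\omega$, so

$$
y_{ij}T_{ij}\ge\tfrac23\omega,\qquad\sum_A|g_{ij,A}|\le\tfrac43\omega.
$$

Finally, $0\le Q(S^*)\le Q(\emptyset)\le2$, so $e^{-2\eta}\le\omega\le1$. ∎

For the other two scores we use Bernstein's inequality for products of Gaussians. With an absolute constant $c>0$,

$$
\mathbb P\Big(\max_{u,v}|\hat\Sigma_{uv}-\Sigma_{uv}|\ge t\Big)\le2M^2e^{-cnt^2},\qquad0<t\le1.\tag{7}
$$

**Lemma 3.** *There are thresholds $1\ge\tau_1\ge\dots\ge\tau_r>0$ and a constant $L$, depending only on $a,\theta,d$, with the following property. If $\max_{u,v}|\hat\Sigma_{uv}-\Sigma_{uv}|\le\tau_r/2$, the sample is good for the walk score with $\mu=\theta^2/8$.*

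*If the rows of $\Sigma$ have $\ell_1$ norm at most $\Lambda$, then $1/\tau_r$ and $L$ can be taken polynomial in $1/\theta$ for fixed $a,\Lambda$.*

**Proof of Lemma 3:** We bound the thresholding error one column at a time. Each threshold is then chosen small enough to offset the growth caused by the earlier factors.

*Step 1: one factor.* If an entry survives in $H_t$, then $|\Sigma_{uv}|\ge\tau_t/2$ and its error is at most $\tau_t/2$. If it does not survive, then $|\Sigma_{uv}|\le3\tau_t/2$. In both cases,

$$
|(H_t-\Sigma)_{uv}|\le\min\{|\Sigma_{uv}|,2\tau_t\},\qquad|(H_t)_{uv}|\le\min\{2|\Sigma_{uv}|,4\Sigma_{uv}^2/\tau_t\}.\tag{8}
$$

Columns of $\Sigma$ have Euclidean norm at most one. So columns of $H_t$ have $\ell_1$ norm at most $4/\tau_t$.

Apply (4) on $[1,1/a]$, which contains the spectrum of $\Theta$ and has the same $\rho$. For each $w\ge0$, it gives a polynomial in $\Theta$ of degree at most $w$ that is within $\rho^w$ of $\Sigma$ in operator norm. Each column of this polynomial has at most $(d+1)^w$ nonzero entries. Outside these entries, the corresponding column of $\Sigma$ has Euclidean norm at most $\rho^w$. By (8), for every coordinate vector $e_u$,

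$$
\|(H_t-\Sigma)e_u\|_2\le\psi(\tau_t),\qquad\psi(\tau):=\inf_{w\in\mathbb Z_{\ge0}}\big\{2\tau(d+1)^{w/2}+\rho^w\big\}.
$$

Observe that $\psi(\tau)\to0$ as $\tau\to0$.

*Step 2: products.* Let $\bar q=1+\sum_t|q_t|$ and $G_t=\prod_{w=1}^t(4/\tau_w)$, with $G_0=1$. Choose $1\ge\tau_1\ge\dots\ge\tau_r>0$ successively so that

$$
\psi(\tau_t)\,G_{t-1}\le\frac{\theta}{12r\bar q}.
$$

We have the telescoping identity

$$
H_t\cdots H_1-\Sigma^t=\sum_{w=1}^t\Sigma^{t-w}(H_w-\Sigma)H_{w-1}\cdots H_1.\tag{9}
$$

The operator norm of $\Sigma$ is at most one, and $\|H_{w-1}\cdots H_1e_i\|_1\le G_{w-1}$. So column $i$ of (9) has Euclidean norm at most $\sum_w\psi(\tau_w)G_{w-1}\le\theta/(12\bar q)$.

The constant term of $q$ does not affect off-diagonal entries. Therefore

$$
|W_{ij}-\Theta_{ij}|\le\theta/12+\Delta\rho^r\le\theta/3.
$$

It follows that $T_{ij}\ge7\theta^2/36$ on edges and $T_{ij}\le-5\theta^2/36$ on non-edges. The absolute values of the walk terms in $W_{ij}$ sum to at most $\bar qG_r$. Thus (3) holds with $\mu=\theta^2/8$ and $L=(\bar qG_r)^2+\theta^2/4$.

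*Step 3: bounded row sums.* We may assume $\Lambda\ge1$. Use a common threshold $\tau$. By (8), columns of $H_t$ have $\ell_1$ norm at most $2\Lambda$. Each entry of (9) then has magnitude at most

$$
\sum_{w=1}^t\Lambda^{t-w}\cdot2\tau\cdot(2\Lambda)^{w-1}\le r\tau(2\Lambda)^r.
$$

The conclusions of Step 2 hold with

$$
\tau=\min\Big\{1,\frac{\theta}{12r\bar q(2\Lambda)^r}\Big\},\qquad L=\bar q^2(2\Lambda)^{2r}+\theta^2/4.
$$

Since $|q|\le2/a$ on $[a,1]$, expanding $q$ in the Chebyshev polynomials of that interval gives $\bar q\le C_a^r$ for a constant $C_a$. As $r$ grows logarithmically in $1/\theta$, both $1/\tau$ and $L$ are polynomial in $1/\theta$. ∎

**Proof of Theorem 1:** The orders in the table follow from the definitions of the scores.

Consider first the marginal score. On an edge, the right side of (1) has magnitude at least $a^2\theta$, and on a non-edge it is zero. If $\zeta_m\le a^2\theta/4$, then $|\Sigma_{ij}|\ge3a^2\theta/4$ on edges and $|\Sigma_{ij}|\le a^2\theta/4$ on non-edges. The sample is therefore good, with $\mu=L=1$, whenever $\max_{u,v}|\hat\Sigma_{uv}-\Sigma_{uv}|<a^2\theta/4$.

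Given the row sets, each $\mathbf X_{I_k,[M]}$ is an i.i.d. sample of size $n$, and at most $J$ of them are distinct. By Lemmas 2 and 3 and inequality (7), each fails to be good with probability at most $\delta/(2J)$. Note that $a^{-4}\theta^{-2}=\chi^2/(a\theta)^2$ when $b=1$.

Suppose all of them are good, and take $C_2=8(L/\mu)^2$. In each of cases (i)–(iii), Lemma 1 bounds the error probability of a pair by $(\delta/M)^2$. Case (iii) uses the last assertion of Lemma 2. A union bound over pairs gives a total failure probability of at most $\delta/2+\delta^2/2\le\delta$. ∎

## B. Theoretical Analysis: Lower Bounds

We build blocks in which one edge is decided by the parity of $\ell$ signs, while each node carries only one sign. We then find many blocks that no minipatch sees in full. In this section $b$ is arbitrary.

**Lemma 4.** *For each $\ell\ge2$ there are centered Gaussian vectors $X^\varepsilon\in\mathbb R^\ell$, indexed by $\varepsilon\in\{\pm1\}^\ell$ and defined on one probability space, such that:*

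1. *The coordinate $X_v^\varepsilon$ depends on $\varepsilon$ only through $\varepsilon_v$.*
2. *Every covariance matrix has its spectrum in $[a,b]$.*
3. *One fixed pair of nodes is an edge exactly when $\sigma(\varepsilon):=\prod_v\varepsilon_v$ equals $1$.*
4. *All nonzero off-diagonal precision entries have magnitude at least some $\theta_\ell>0$. For even $\ell$, the value in Theorem 2 is valid.*

**Proof of Lemma 4:** Index the nodes by $\mathbb Z/\ell\mathbb Z$ and put $h=(b-a)/4$. Let $Y_v,Z_v$ be independent standard normals. For weights $\gamma_v\in[0,1]$, define

$$
X_v^\varepsilon=\sqrt h\,(Y_{v-1}-\varepsilon_v\gamma_vY_v)+\sqrt{a+h(1-\gamma_v^2)}\,Z_v.
$$

Property 1 is immediate. The covariance matrix is

$$
\Sigma=\tfrac{a+b}2I-h(\Gamma+\Gamma^\top),
$$

where $\Gamma_{v,v+1}=\varepsilon_v\gamma_v$ and the other entries of $\Gamma$ vanish. Since $\Gamma$ has operator norm at most one, property 2 holds.

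Suppose first that all $\gamma_v=1$. Then $\Gamma$ is orthogonal and $\Gamma^\ell=\sigma I$. Using $h(\rho^{-1}+\rho)=(a+b)/2$ and $h(\rho^{-1}-\rho)=\sqrt{ab}$, we get

$$
\Sigma=\frac h\rho(I-\rho\Gamma)(I-\rho\Gamma^{-1}),\qquad\Theta=\frac1{\sqrt{ab}}\sum_{t\in\mathbb Z}\rho^{|t|}\Gamma^t.
$$

Summing the two geometric series gives, for $1\le t\le\ell-1$,

$$
\Theta_{v,v+t}=\varepsilon_v\cdots\varepsilon_{v+t-1}\,\frac{\rho^t+\sigma\rho^{\ell-t}}{\sqrt{ab}\,(1-\sigma\rho^\ell)}.\tag{10}
$$

*Even $\ell$.* Keep these weights and use the pair $(0,\ell/2)$. By (10), its entry vanishes exactly when $\sigma=-1$. Every nonzero numerator in (10) has magnitude at least $(1-\rho^2)\rho^{\ell/2}$, and the denominator is at most $2\sqrt{ab}$. This proves properties 3 and 4.

*Odd $\ell$.* Use the pair $(0,\ell-1)$. Let $\gamma_{\ell-1}=\gamma$ and let the other weights equal one. Changing the signs of variables preserves $\sigma$ and every $|\Theta_{uv}|$. So we may assume $\varepsilon_0=\dots=\varepsilon_{\ell-2}=1$ and $\varepsilon_{\ell-1}=\sigma$.

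If $\sigma=1$ or $\gamma=0$, the matrix $\Gamma+\Gamma^\top$ is nonnegative and irreducible. The Neumann series then shows that every entry of $\Theta$ is positive. If $\sigma=-1$ and $\gamma=1$, equation (10) gives $\Theta_{0,\ell-1}<0$. By continuity, some $\gamma\in(0,1)$ makes this entry vanish when $\sigma=-1$. Fixing this $\gamma$ gives property 3. Let $\theta_\ell$ be the smallest nonzero off-diagonal magnitude among the finitely many precision matrices. ∎

**Lemma 5.** *Fix $w\ge\ell$ and take $\lfloor M/w\rfloor$ disjoint groups of $w$ nodes. Call a group missed if every $F_k$ contains fewer than $\ell$ of its nodes. If $m\le M/2$ and $Kp_\ell=o(\log M)$, then some group is missed with probability tending to one.*

**Proof of Lemma 5:** Let $u$ be the probability that one minipatch contains at least $\ell$ nodes of a given group. Then $u\le2^wp_\ell$. For $M\ge4w$, the minipatch avoids the group with probability

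$$
\prod_{t=0}^{w-1}\frac{M-m-t}{M-t}\ge3^{-w},
$$

so $1-u\ge3^{-w}$. The group is therefore missed with probability

$$
(1-u)^K\ge e^{-Ku/(1-u)}\ge e^{-6^wKp_\ell}=M^{-o(1)}.
$$

Hence the expected number of missed groups tends to infinity.

The membership indicators of a uniform subset of fixed size are negatively associated [22]. In particular, decreasing functions of disjoint sets of these indicators have nonpositive covariance. So two given groups are both missed with probability at most $(1-u)^{2K}$. The number of missed groups thus has variance at most its mean, and Chebyshev's inequality finishes the proof. ∎

We also use the density Hales–Jewett theorem [18], [19]. For a finite set $\Omega$, a *combinatorial line* in $\Omega^R$ is obtained by letting a nonempty set of coordinates share a value that ranges over $\Omega$, while the other coordinates stay fixed. The theorem states that for every $\alpha>0$ there is $R=R(|\Omega|,\alpha)$ such that every subset of $\Omega^R$ of density at least $\alpha$ contains a combinatorial line.

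**Proof of Theorem 2:** (i) Fix $\alpha>0$, put $\Omega=\{\pm1\}^\ell$, and take $R$ as above. Form $\lfloor M/(R\ell)\rfloor$ groups, each consisting of $R$ blocks of $\ell$ nodes. Place independent copies of the construction in Lemma 4 on the blocks, with independent uniform sign vectors. Let the remaining nodes be independent with variance $a$. The $N$ observations share the signs and use independent underlying Gaussians. Since $\ell-1\le d$ and $\theta\le\theta_\ell$, every resulting model belongs to $\mathcal P_M$.

By Lemma 5, some group is missed with probability $1-o(1)$. Select the first such group; this choice depends only on the sets $F_k$. Condition on all index sets, all auxiliary randomness, all underlying Gaussians, and the signs outside this group. The signs inside the group remain uniform on $\Omega^R$. Let $\mathcal C\subseteq\Omega^R$ be the set of values for which $\hat E=E^*$.

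We claim that $\mathcal C$ contains no combinatorial line. Suppose it does, and let $\varepsilon\in\Omega$ be the shared value on the line. Take one of the blocks that carry this value, let $(i,j)$ be its distinguished pair, and put

$$
f(\varepsilon)=\sum_kV_{ij}^{(k)}-t_{ij}.
$$

Each minipatch contains at most $\ell-1$ nodes of the group. By property 1 of Lemma 4, its vote depends on at most $\ell-1$ coordinates of $\varepsilon$. Any such function is orthogonal to parity, and so is the constant $t_{ij}$. Therefore

$$
\sum_{\varepsilon\in\Omega}\sigma(\varepsilon)f(\varepsilon)=0.
$$

But recovery along the whole line requires $f(\varepsilon)\ge0$ when $\sigma(\varepsilon)=1$, and $f(\varepsilon)<0$ when $\sigma(\varepsilon)=-1$. The sum would then be positive. This contradiction proves the claim.

Hence $\mathcal C$ has density below $\alpha$. The recovery probability, averaged over the signs, is at most $\alpha+o(1)$. Since $\alpha$ was arbitrary, (i) follows.

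(ii) Let $c=(a^{-1}+b^{-1})/2$ and consider the $\binom M2$ precision matrices

$$
cI+\theta(e_ie_j^\top+e_je_i^\top),\qquad i<j.
$$

They have distinct graphs, and they belong to $\mathcal P_M$ because $\theta\le\Delta$. The Kullback–Leibler divergence of each model from $\mathcal N(0,I/c)$ is

$$
\frac{\theta^2}{c^2-\theta^2}+\frac12\log\Big(1-\frac{\theta^2}{c^2}\Big)\le\frac{\theta^2}{c^2-\Delta^2}=ab\theta^2.
$$

The mutual information between a uniformly chosen model and $\mathbf X$ is thus at most $Nab\theta^2$. Fano's inequality gives the bound. ∎

**Proof of Corollary 1:** Theorem 1(ii), with $n=N$ and $\delta=1/M$, gives $m^*\le\min\{d+1,2r\}$. Theorem 2(i) gives $m^*\ge\ell$ whenever $2\le\ell\le d+1$ and $\theta\le\theta_\ell$. For even $\ell$,

$$
\theta_\ell=\Delta\,\frac{(1-\rho^2)^2}{4\rho}\,\rho^{\ell/2}.
$$

Taking the largest permitted even $\ell$ proves the first assertion. If none is permitted, then $\theta>\theta_2$. In that case $\log(\Delta/\theta)$ is bounded in terms of $\chi$, and the assertion follows from $1\le m^*\le2r$.

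If $\theta\le\theta_{d+1}$, take $\ell=d+1$. Theorem 2 shows that the stated values of $m$, $K$ and $N$ are necessary, and Theorem 1(iii) attains them together. ∎
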